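\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\row}[1]{\langle #1\rangle}

\title{The Exact Memory Length of Linear Closed-Loop Stackelberg Strategies for Linear-Quadratic Leader-Follower Games\\ with Nonsingular Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many past states the leader must remember in a deterministic discrete-time linear-quadratic leader-follower game, when her strategy is linear with gains independent of the initial state. The system matrix is assumed nonsingular, and each player's input matrix has full column rank. Let $n,m_1,m_2$ be the dimensions of the state, the follower's input and the leader's input, let $\rho$ be the rank of the joint input matrix, and put $d^*=\lceil (m_1/\rho)\lceil n/m_2\rceil\rceil$. For every memory length and finite horizon, the closure of the set of plays that the leader can induce is described by explicit rank inequalities. On every horizon $N\ge n/m_2$, this closure grows strictly with each step of memory up to $d^*$, where it equals that of perfect recall. For almost every stabilizable infinite-horizon game with positive definite state weights, a time-invariant linear strategy with $d^*$-step memory is optimal among all closed-loop strategies, linear or not, and all linear strategies with shorter memory lose a fixed positive amount. The optimal strategy is computed from one Riccati equation and linear equations.
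\end{abstract}

\section{Introduction}

In a Stackelberg game the leader announces a strategy and the follower responds optimally. The model describes regulation, pricing and hierarchical control. In a dynamic game, the benefit of the announcement depends on what the leader observes and remembers \cite{BO}.

The open-loop solution, in which only the initial state is available, goes back to the 1970s \cite{SC1}. For linear-quadratic (LQ) games, existence conditions and Riccati formulas were given in \cite{FJL,XZC}. The feedback solution, which uses the current state and is defined stage by stage, was introduced in \cite{SC2}. Recent results on its Riccati equations in stochastic differential games are in \cite{LMW}.

The closed-loop solution lets the leader use past states, so that she can detect and answer the follower's deviations. Ba\c{s}ar and Selbuz \cite{BS} showed that a linear strategy with one-step memory enforces a team solution, provided that certain matrix equations are solvable. Continuous-time sufficient conditions, including strategies that use the whole past, were derived in \cite{BO80}. Tolwinski \cite{Tol} solved the multistage game with nonlinear threats, and \cite{ZBC} constructed affine incentives around a prescribed trajectory. More recently, \cite{HHHP} reduced stochastic closed-loop games to control problems with target constraints. Li, Xu and Zhang \cite{LXZ} returned to linear strategies whose gains do not depend on the initial state. They fixed the memory at one step and proposed Riccati formulas for the gains.

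The formulation in \cite{LXZ} leads to a question that, to our knowledge, has not been answered: how much memory does a linear closed-loop strategy need? We answer it when the system matrix is nonsingular and each of the input matrices $B_1,B_2$ has full column rank. With $n,m_1,m_2$ the dimensions of the state, the follower's input and the leader's input, the answer is
\begin{equation}\label{dstar}
d^*=\left\lceil\frac{m_1}{\rank[B_1\ B_2]}\left\lceil\frac{n}{m_2}\right\rceil\right\rceil .
\end{equation}
Theorem \ref{t1} eliminates the follower's reaction for every memory length and finite horizon, leaving a regulator problem with rank constraints. Theorem \ref{t2} shows that, on horizons $N\ge n/m_2$, memory $d^*$ reproduces every linear strategy with perfect recall to arbitrary accuracy, and that no shorter memory does. Theorem \ref{t3} treats stabilizable games with positive definite state weights. For almost all of them, it gives an exact infinite-horizon closed-loop Stackelberg strategy with memory $d^*$ and proves a positive loss for linear strategies below $d^*$. For two scalar inputs acting in different directions, $d^*=\lceil n/2\rceil$.

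The idea of feeding back the difference between the observed and the predicted state is taken from \cite{BS}. The subspace construction in Lemma \ref{l3} is in the spirit of dynamic covers \cite{WM}. Lemma \ref{l5} draws on minimal polynomial bases, rational interpolation and generalized Sylvester matrices \cite{For,ABKW,BKAK}. The statements needed from these three areas are proved here.

Section 2 states the problem, and Section 3 contains the results and their proofs. Section 4 works out three examples, and Section 5 concludes.

The following notation is used. A prime denotes transposition and $k^+=\max(k,0)$. The matrix $(M_1;M_2)$ has $M_1$ stacked above $M_2$. The stack of $M_s,\dots,M_t$ is $M_{s:t}$, with indices beyond the horizon omitted. The span of the rows of $M_1,M_2,\dots$ is $\row{M_1,M_2,\dots}$. An overline on a set denotes Euclidean closure.

\section{Problem Statement}

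Consider the system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+B_1u^f_k+B_2u^l_k=Ax_k+Bu_k,\qquad 0\le k\le N,
\end{equation}
with $N\ge1$, state $x_k\in\R^n$, follower's input $u^f_k\in\R^{m_1}$ and leader's input $u^l_k\in\R^{m_2}$. Here $u_k=(u^f_k;u^l_k)$ and $B=[B_1\ B_2]$. The costs are
\begin{align}
J^f&=\sum_{k=0}^N(x_k'Qx_k+u_k'Ru_k)+x_{N+1}'P_{N+1}x_{N+1},\\
J^l&=\sum_{k=0}^N(x_k'\bar Qx_k+u_k'\bar Ru_k)+x_{N+1}'\bar P_{N+1}x_{N+1},
\end{align}
where $R=\diag(R_1,R_2)>0$, $\bar R=\diag(\bar R_1,\bar R_2)>0$, and the state weights are positive semi-definite. The following assumption holds throughout.

\begin{assumption}\label{a1}
$A$ is nonsingular, and each of $B_1,B_2$ has full column rank.
\end{assumption}

We put
\[
m=m_1+m_2,\qquad \rho=\rank B,\qquad p=\rho-m_1,\qquad h=m_2-p,\qquad \nu=\lceil n/m_2\rceil .
\]
A \emph{linear strategy with memory $d$} is a rule
\begin{equation}\label{strat}
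u^l_k=\sum_{j=(k-d)^+}^{k}G_{k,j}x_j
\end{equation}
whose gains may vary in time but do not depend on $x_0$. Memory $d\ge N$ is perfect recall. Given \eqref{strat}, $J^f$ is strictly convex in $u^f$, so the best response is unique and linear in $x_0$.

A \emph{play} is a sequence $U=(U_0,\dots,U_N)$ of $m\times n$ matrices. It describes the inputs $u_k=U_kx_0$ and the states $x_k=X_kx_0$, where $X_0=I$ and $X_{k+1}=AX_k+BU_k$. A strategy \emph{induces} the play formed by it and the best response. Let $\cO_d$ be the set of plays induced with memory $d$. To compare strategies, let $x_0$ be random with $\mathbb E x_0x_0'=\Sigma>0$, and put
\[
V_d(N)=\inf_{U\in\cO_d}\mathbb E J^l .
\]
A strategy that is optimal in the class \eqref{strat} for all $x_0$ at once, if there is one, attains $V_d(N)$.

\begin{problem}\label{p1}
Describe $\overline{\cO_d}$ for every $d$. Find the least memory that is as good as perfect recall, and construct an optimal strategy with that memory.
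\end{problem}

\begin{remark}
The vector $(x_k;\dots;x_{k-d})$ is a state for the follower's problem, so his best response can also be written with memory $d$. Thus $d=1$ is the setting of \cite{LXZ}. No result of that paper is used below.
\end{remark}

\section{Main Result}

We first compute the follower's gain from leaving a given play. Call a play \emph{nonsingular} if $X_0,\dots,X_{N+1}$ are invertible. For such a play, define $F_k=U_kX_k^{-1}$, $\Phi_k=A+BF_k$ and
\begin{equation}\label{lyap}
P_k=Q+F_k'RF_k+\Phi_k'P_{k+1}\Phi_k,\qquad C_k=RU_k+B'P_{k+1}X_{k+1}.
\end{equation}
We call $C=(C_0,\dots,C_N)$ the \emph{gradient} of the play.

Take any trajectory of \eqref{sys} and put $e_k=u_k-F_kx_k$, $\tilde x_k=x_k-X_kx_0$ and $\tilde u_k=u_k-U_kx_0$. Then $\tilde x_{k+1}=\Phi_k\tilde x_k+Be_k$ and $\tilde u_k=F_k\tilde x_k+e_k$, so \eqref{lyap} gives
\[
\tilde x_k'QX_k+\tilde u_k'RU_k+\tilde x_{k+1}'P_{k+1}X_{k+1}-\tilde x_k'P_kX_k=e_k'C_k .
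\]
Summing over $k$ yields
\begin{equation}\label{id}
J^f=x_0'P_0x_0+2\sum_{k=0}^Ne_k'C_kx_0+\tilde J,
\end{equation}
where $\tilde J$ is the follower's cost of $(\tilde x,\tilde u)$. It is a positive definite quadratic form in $e$.

Since $B_1$ is injective, we can fix an invertible $m\times m$ matrix $T=[T_a\ T_b\ T_c]$ in which $T_a=(I_{m_1};0)$ and the $h$ columns of $T_c$ are a basis of $\ker B$. Write
\[
e_k=T(\alpha_k;\beta_k;\gamma_k),\qquad T'C_k=(a_k;b_k;c_k),\qquad v_k=(b_k;c_k),
\]
with blocks of $m_1$, $p$ and $h$ rows. The leader's component $e^l_k$ and the vector $(\beta_k;\gamma_k)$ determine each other linearly. So do $Be_k=x_{k+1}-\Phi_kx_k$ and $(\alpha_k;\beta_k)$. If $B$ has full column rank, one may take $T=I$, and $\gamma_k,c_k$ are absent.

\subsection{Results of the follower}

Let $\cA_d$ be the set of sequences $C$ for which there are matrices $\ell_k$ with $p$ rows such that
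\begin{equation}\label{adm}
\row{a_k,\ b_k-\ell_k}\subset\row{\ell_{k+1:k+d},\ c_{k+1:k+d}},\qquad 0\le k\le N.
\end{equation}
This definition makes sense for any number of columns. It is preserved when all $C_k$ are multiplied on the right by the same matrix.

\begin{lemma}\label{l1}
A nonsingular play belongs to $\cO_d$ if and only if its gradient belongs to $\cA_d$.
\end{lemma}

\begin{proof}
Substitute $x_{j+1}=\Phi_jx_j+Be_j$ in \eqref{strat}. This expresses $e^l_k$ as a linear function of $x_{(k-d)^+}$ and of $Be_j$ for $(k-d)^+\le j<k$. The rule agrees with the play for all $x_0$ exactly when the coefficient of $x_{(k-d)^+}$ vanishes, because $X_{(k-d)^+}$ is invertible. Hence a rule that agrees with the play has the form
\begin{equation}\label{rule}
(\beta_k;\gamma_k)=\sum_{j=(k-d)^+}^{k-1}H_{k,j}(\alpha_j;\beta_j).
\end{equation}
Conversely, every rule \eqref{rule} has memory $d$, since $(\alpha_j;\beta_j)$ is a linear function of $x_{j+1}-\Phi_jx_j$.

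The follower can generate exactly the solutions $e$ of \eqref{rule}. By \eqref{id}, the play is induced if and only if $\sum_ke_k'C_k=0$ for all of them. This holds if and only if there are multipliers $\Lambda_k\in\R^{m_2\times n}$ such that, for every $e$,
\[
\sum_ke_k'C_k=\sum_k\Big[(\beta_k;\gamma_k)-\sum_jH_{k,j}(\alpha_j;\beta_j)\Big]'\Lambda_k .
\]
Comparing coefficients, this means that $\Lambda_k=(\ell_k;c_k)$ for some $\ell_k$ and
\begin{equation}\label{mult}
(a_k;\,b_k-\ell_k)=-\sum_{i=k+1}^{\min(k+d,N)}H_{i,k}'(\ell_i;c_i).
\end{equation}
Such matrices $H_{i,k}$ exist exactly when \eqref{adm} holds.
\end{proof}

Let $U^\circ$ be the play that minimizes $J^f$ over both inputs.

\begin{lemma}\label{l2}
\textup{(i)} The play $U^\circ$ is nonsingular and has zero gradient. Nonsingular plays are dense in $\cO_d$.

\textup{(ii)} Let $U$ be nonsingular with gradient $C$. For every $\hat C$ near $C$ there is a nonsingular play with gradient $\hat CZ$ for some invertible $Z$, and this play tends to $U$ as $\hat C\to C$.

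\textup{(iii)} A nonsingular play belongs to $\overline{\cO_d}$ if and only if its gradient belongs to $\overline{\cA_d}$.
\end{lemma}

\begin{proof}
(i) The LQR gains of $U^\circ$ satisfy $RF_k+B'P_{k+1}\Phi_k=0$. Thus $(I+BR^{-1}B'P_{k+1})\Phi_k=A$, so $\Phi_k$ is invertible, and $C_k=0$. If the leader announces her component of $F_kx_k$, the follower can reach his global minimum. Hence $U^\circ\in\cO_0$. The induced play is a rational function of the gains without real poles. So $\prod_k\det X_k$ is a nonzero rational function of the gains, and it is nonzero on a dense set.

(ii) Start from $\hat X_{N+1}=X_{N+1}$ and $\hat P_{N+1}=P_{N+1}$, and define backward
\[
\hat U_k=R^{-1}(\hat C_k-B'\hat P_{k+1}\hat X_{k+1}),\qquad \hat X_k=A^{-1}(\hat X_{k+1}-B\hat U_k),
\]
with $\hat P_k$ given by \eqref{lyap} for the gain $\hat U_k\hat X_k^{-1}$. At $\hat C=C$ this returns $U$, so the recursion is well defined and continuous near $C$. The play $(\hat U_k\hat X_0^{-1})_k$ has gradient $\hat C\hat X_0^{-1}$.

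(iii) Nonsingular plays form an open set on which the gradient is continuous. With Lemma \ref{l1}, this proves necessity. Sufficiency follows from (ii) and Lemma \ref{l1}.
\end{proof}

\subsection{Results of the leader}

We now eliminate the multipliers from \eqref{adm}. For $0\le s\le t\le N$, define
\[
M_{s,t}=(a_{s:t};\ b_{s+1:t};\ c_{s+1:t+d}),
\]
and consider the inequalities
\begin{equation}\label{rank}
\rank M_{s,t}\le m_2\big(\min(t+d,N)-s\big),\qquad 0\le s\le t\le N.
\end{equation}
Call $C$ \emph{regular} if every matrix $c_{s:t}$ has full rank. Call a play regular if it is nonsingular and its gradient is regular. When $B$ has full column rank, every $C$ is regular. In general, regular sequences are dense in $\cA_d$, because \eqref{mult} parametrizes $\cA_d$ continuously by the free variables $(H,\ell,c)$.

\begin{lemma}\label{l3}
Every $C\in\overline{\cA_d}$ satisfies \eqref{rank}. Every regular $C$ that satisfies \eqref{rank} belongs to $\overline{\cA_d}$.
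\end{lemma}

\begin{proof}
By \eqref{adm}, $\row{M_{s,t}}\subset\row{\ell_{s+1:t+d},c_{s+1:t+d}}$. This gives \eqref{rank}, which is a closed condition.

For the converse, if $d=0$, then \eqref{rank} gives $a_k=0$ and we take $\ell_k=b_k$. Let $d\ge1$, and put $r_k=\min(d,N-k)$, $q_k=m_2r_k$ and $\cM_{s,t}=\row{M_{s,t}}$. The hypothesis reads $\dim\cM_{s,t}\le q_t+(t-s)m_2$.

\emph{Step 1: a chain of subspaces.} Embed $\R^n$ in a space of dimension at least $(d+1)m_2$. We construct subspaces $\cS_k$ backward so that
\begin{equation}\label{inv}
\dim\cS_k=q_k,\qquad \dim(\cS_k+\cM_{s,k})\le q_k+(k-s)m_2\quad(0\le s\le k).
\end{equation}
For $\cS_N=0$ this is the hypothesis. Given $\cS_k$ with $k\ge1$, refine the chain
\[
\cS_k\subset\cS_k+\cM_{k-1,k}\subset\dots\subset\cS_k+\cM_{0,k}
\]
to a complete flag, and let $\cT_k$ be its member of dimension $q_k+m_2$. By \eqref{inv}, $\cT_k$ contains $\cS_k+\cM_{k-1,k}$, and hence $\row{v_k}$. For $s<k$, the space $\cT_k+\cM_{s,k}$ equals either $\cT_k$ or $\cS_k+\cM_{s,k}$. Therefore
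\begin{equation}\label{inv2}
\dim(\cT_k+\cM_{s,k-1})\le\dim(\cT_k+\cM_{s,k})\le q_k+(k-s)m_2 .
\end{equation}

Next, refine the chain of spaces $\cT_k\cap\cM_{s,k-1}$, $0\le s<k$, to a complete flag of $\cT_k$. Let $\cS_{k-1}$ be its member of dimension $q_{k-1}$, which exists because $q_{k-1}\le q_k+m_2$. Fix $s<k$ and write $\cM=\cM_{s,k-1}$. If $\cS_{k-1}\subset\cM$, then the bound in \eqref{inv} at $k-1$ is the hypothesis on $\cM$. Otherwise $\cS_{k-1}\cap\cM=\cT_k\cap\cM$, and \eqref{inv2} gives
\[
\dim(\cS_{k-1}+\cM)=\dim(\cT_k+\cM)-\dim\cT_k+q_{k-1}\le q_{k-1}+(k-1-s)m_2 .
\]
This completes the induction. Taking $s=k$ in \eqref{inv} shows that $\cM_{k,k}\subset\cS_k$.

Project all the spaces back onto $\R^n$, keeping their names. We obtain $\dim\cS_k\le\min(n,q_k)$, and $m_2\times n$ matrices $\eta_k$ spanning $\cT_k$ modulo $\cS_k$, such that
\begin{equation}\label{chain}
\row{a_k,c_{k+1:k+d}}\subset\cS_k,\qquad \cS_{k-1}+\row{v_k}\subset\cS_k+\row{\eta_k}.
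\end{equation}

\emph{Step 2: a backward realization.} By regularity, $\rank c_{k+1:k+d}=\min(n,hr_k)$. Hence $\cS_k=\row{Z_k}$ for a matrix $Z_k=(\xi_k;c_{k+1:k+d})$ in which $\xi_k$ has $pr_k$ rows. By \eqref{chain} there are coefficient matrices with
\[
a_k=K_kZ_k\quad(k\ge0),\qquad v_k=L_kZ_k+D_k\eta_k,\quad \xi_{k-1}=W_k(Z_k;\eta_k)\quad(k\ge1).
\]
Starting from the empty matrix $Z_N$, with $v_0$ and the $\eta_k$ fixed, these equations generate $C$ as a continuous function of the coefficients. We only have to approximate $C$, so we may assume that each $D_k$ is invertible. Eliminating $\eta_k$ then gives
\begin{equation}\label{real}
Z_k=(\xi_k;c_{k+1:k+d}),\qquad \xi_{k-1}=\Gamma_k(Z_k;v_k),\qquad a_k=K_kZ_k
\end{equation}
for some matrices $\Gamma_k$.

It remains to show that, for a dense set of $\Gamma$, the sequence generated by \eqref{real} lies in $\cA_d$ for all $K$ and $v$. It is enough to treat $v_{0:N}=I_{(N+1)m_2}$, since the general case follows on multiplying on the right by $v_{0:N}$.

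\emph{Step 3: recovery of the multipliers.} Let $v_{0:N}=I$, and divide the columns into blocks $0,\dots,N$ of width $m_2$. The matrix $Z_k$ vanishes in blocks $0,\dots,k$. Its blocks $k+1,\dots,k+r_k$ form a square matrix, whose determinant is a polynomial in $\Gamma$. This polynomial equals $\pm1$ for the choice of $\Gamma$ that gives $\xi_k=b_{k+1:k+d}$. So for a dense set of $\Gamma$ all these square matrices are invertible. Fix such a $\Gamma$.

Put $\ell_0=b_0$. For $j\ge1$, let $i=(j-d)^+$. Since $j\le i+r_i$, we can choose $\ell_j$ with rows in $\row{Z_i}$ that agrees with $b_j$ in all blocks up to $j$. By \eqref{real}, $\row{Z_{k-1}}\subset\row{Z_k}+\row{v_k}$, so setting block $k$ to zero maps $\row{Z_{k-1}}$ into $\row{Z_k}$. Consequently
\[
\row{\ell_j}\subset\row{Z_k}\quad(i\le k<j),\qquad \row{\ell_j-b_j}\subset\row{Z_j}.
\]
The $q_k$ rows of $\ell_{k+1:k+d}$ and $c_{k+1:k+d}$ thus lie in $\row{Z_k}$. They are independent, because $(\ell_j;c_j)$ is zero before block $j$ and is the identity in block $j$. As $Z_k$ has $q_k$ rows, they span $\row{Z_k}$, and \eqref{adm} follows.
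\end{proof}

\begin{theorem}\label{t1}
Under Assumption \ref{a1}, for every $d\ge0$ and every finite $N$, the set $\overline{\cO_d}$ is the closure of the set of regular plays that satisfy \eqref{rank}. In particular,
\begin{equation}\label{value}
V_d(N)=\inf\{\mathbb EJ^l:\ U\text{ is a regular play whose gradient satisfies \eqref{rank}}\}.
\end{equation}
\end{theorem}

\begin{proof}
A regular play that satisfies \eqref{rank} belongs to $\overline{\cO_d}$ by Lemmas \ref{l3} and \ref{l2}(iii). Conversely, regular sequences are dense in $\cA_d$, so regular plays are dense in $\cO_d$ by Lemmas \ref{l1} and \ref{l2}(i),(ii). These plays satisfy \eqref{rank} by Lemma \ref{l3}. Finally, $\mathbb EJ^l$ is continuous in $U$.
\end{proof}

\begin{remark}
Neither the gains $G_{k,j}$ nor the follower's optimization occurs in \eqref{value}. If $B$ has full column rank, then $M_{s,t}$ consists of the rows of $a_s,C_{s+1},\dots,C_t$, and the memory enters only through the right side of \eqref{rank}. The infimum need not be attained.
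\end{remark}

\subsection{The determination of the memory length}

Define
\[
d^*_N=\left\lceil\frac{m_1}{\rho}\min(N,\nu)\right\rceil .
\]
For $N\ge\nu$ this is the number $d^*$ in \eqref{dstar}.

\begin{theorem}\label{t2}
Under Assumption \ref{a1}, for every finite $N$ and all weights,
\begin{equation}\label{hier}
\overline{\cO_0}\subsetneq\overline{\cO_1}\subsetneq\dots\subsetneq\overline{\cO_{d^*_N}}=\overline{\cO_N}.
\end{equation}
In particular, $V_d(N)=V_N(N)$ for all $d\ge d^*_N$. Moreover, for almost every linear strategy with perfect recall, some linear strategy with memory $d^*_N$ induces exactly the same play.
\end{theorem}

\begin{proof}
We first show that, for sequences with any number $n$ of columns,
\begin{equation}\label{coll}
d\rho\ge m_1\min(N,\lceil n/m_2\rceil)\quad\Longrightarrow\quad\overline{\cA_d}=\overline{\cA_N}.
\end{equation}
The inclusion $\cA_d\subset\cA_N$ is clear. By Lemma \ref{l3}, it is enough to verify \eqref{rank} with memory $d$ for a regular $C\in\cA_N$. If $t+d\ge N$, the inequality follows from the one with memory $N$. Let $t+d<N$ and put $L=t-s$. If $L+d\ge\nu$, the right side of \eqref{rank} is at least $n$. Otherwise $L+d+1\le\min(N,\nu)$, so $m_1(L+d+1)\le d\rho$, that is, $m_1(L+1)\le dp$. The number of rows of $M_{s,t}$ is then
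\begin{equation}\label{count}
m_1(L+1)+pL+h(L+d)\le m_2(L+d).
\end{equation}
This proves \eqref{coll}. Lemma \ref{l2}(i),(iii) now gives the equality in \eqref{hier}.

For strictness, let $d<d^*_N$ and put
\[
\mu=\lfloor d\rho/m_1\rfloor+1,\qquad t=\mu-1-d,\qquad n_0=m_2(\mu-1)+1 .
\]
Then $\mu\le\min(N,\nu)$, $t\ge0$, $n_0\le n$ and $m_1(t+1)>dp$. We build a sequence $C$ with $n_0$ columns. Let the rows of $v_{1:\mu-1}$ and the first row of $v_\mu$ form a basis of $\R^{n_0}$. Copy the $dp$ rows of $b_{t+1:t+d}$ and the first row of $v_\mu$ into distinct rows of $a_{0:t}$. Set all remaining rows of $a$ and $v$ to zero.

Taking $\ell=b$ shows that $C\in\cA_N$. Since $\lceil n_0/m_2\rceil=\mu$ and $m_1\mu\le(d+1)\rho$, \eqref{coll} gives $C\in\overline{\cA_{d+1}}$. With memory $d$, however, $\rank M_{0,t}=n_0>m_2(t+d)$, so $C\notin\overline{\cA_d}$. Both properties persist if we append $n-n_0$ zero columns and multiply by a small positive number. Lemma \ref{l2}, applied at $U^\circ$, gives a play in $\overline{\cO_{d+1}}\setminus\overline{\cO_d}$.

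For the last assertion, let $d=d^*_N$. The sets $\cO_d$ and $\cO_N$ are semialgebraic, being images of rational maps. A nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$, and its Zariski closure has the same dimension as $S$ \cite[Section 2.8]{BCR}. Since $\cO_N\setminus\cO_d\subset\overline{\cO_d}\setminus\cO_d$, some polynomial vanishes on $\cO_N\setminus\cO_d$ but not on all of $\cO_N$. Its value at the induced play is a nonzero rational function of the perfect-recall gains, and so vanishes only on a null set.
\end{proof}

\subsection{The determination of the gain matrices}

Theorem \ref{t2} shows that short memory excludes some plays. We now show that on long horizons it typically excludes the best one, and we construct an optimal strategy with memory $d^*$.

\begin{assumption}\label{a2}
$(A,B)$ is stabilizable, $Q>0$ and $\bar Q>0$. The terminal weights do not depend on $N$.
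\end{assumption}

We also allow $N=\infty$, with the terminal terms dropped. In that case we consider strategies under which the follower can obtain a finite cost from every $x_0$, since otherwise the leader's cost is infinite for some $x_0$ as well. Under a linear strategy, the trajectories of finite cost form a closed affine subspace of $\ell^2$. So the best response is again unique and linear in $x_0$.

Let $\bar P$ be the stabilizing solution of the Riccati equation
\begin{equation}\label{are}
\bar P=\bar Q+A'\bar PA-A'\bar PB(\bar R+B'\bar PB)^{-1}B'\bar PA,
\end{equation}
and let $F=(F^f;F^l)=-(\bar R+B'\bar PB)^{-1}B'\bar PA$. Define $\Phi$, $P$ and $E$ by
\begin{equation}\label{stat}
\Phi=A+BF,\qquad P=Q+F'RF+\Phi'P\Phi,\qquad E=RF+B'P\Phi,
\end{equation}
and write $T'E=(a;b;c)$. The matrix $\Phi$ is stable, and it is nonsingular as in Lemma \ref{l2}(i). The \emph{team play} $U_k=F\Phi^k$ has gradient $C_k=E\Phi^k$. For $N=\infty$ it is the unique minimizer of $J^l$ over both inputs, with expected cost $V^*=\tr(\bar P\Sigma)$.

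\begin{lemma}\label{l4}
Let $F$ be any gain for which $\Phi$ is stable and nonsingular, and define $P,E$ by \eqref{stat}. Consider plays induced with memory $d$ on horizons $N_i\le\infty$, where $N_i\to\infty$. Suppose that the sequences $(X_k,U_k)_{k\le N_i}$, extended by zero, converge in $\ell^2$ to $(\Phi^k,F\Phi^k)_{k\ge0}$. Then $C_k=E\Phi^k$ satisfies
\begin{equation}\label{rankinf}
\rank M_{0,t}\le m_2(t+d)\qquad\text{for all }t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and put $K=t+d+1$. For large $i$, the matrices $X_0,\dots,X_K$ are invertible. For $k\le K$, define the symmetric matrix $P_k$ so that $x_0'X_k'P_kX_kx_0$ is the follower's cost of the play from time $k$ on. Convergence in $\ell^2$ makes the terminal state, if present, tend to zero. Hence $P_k\to P$, and $C_k\to E\Phi^k$ for $k<K$.

Before time $K$ the strategy has the form \eqref{rule}. Take a solution of \eqref{rule} on $0\le k<K$ with $(\alpha_k;\beta_k)=0$ for $t<k<K$. Then there is a vector $y$ with $x_k=X_ky$ for $K-d\le k\le K$. These are all the states that the leader remembers at time $K$. So the follower can continue along $X_ky$, at the cost $x_K'P_Kx_K$. Apply \eqref{id} with horizon $K-1$ and terminal weight $P_K$. Optimality of the play gives $\sum_{k<K}e_k'C_k=0$.

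The remaining variables $\alpha_{0:t},\beta_{1:t},\gamma_{1:t+d}$ index the rows of $M_{0,t}$, and \eqref{rule} imposes $m_2(t+d)$ equations on them. Hence the left kernel of $M_{0,t}$ has codimension at most $m_2(t+d)$. The rank bound passes to the limit.
\end{proof}

\begin{lemma}\label{l5}
There is a nonzero polynomial $\pi(E,\Phi)$ such that the following hold whenever $\pi(E,\Phi)\ne0$ and $\Phi$ is stable.

\textup{(i)} Condition \eqref{rankinf} fails for every $d<d^*$.

\textup{(ii)} There are matrices $H_1,\dots,H_{d^*}$, rational in $(E,\Phi)$, such that every bounded solution of
\begin{equation}\label{srule}
(\beta_k;\gamma_k)=\sum_{j=1}^{\min(k,d^*)}H_j(\alpha_{k-j};\beta_{k-j}),\qquad k\ge0,
\end{equation}
satisfies $\sum_{k\ge0}e_k'E\Phi^k=0$.
\end{lemma}

\begin{proof}
To show that certain polynomials are nonzero, we use the \emph{test pair} of size $r$:
\[
\Phi=\diag(\lambda_1,\dots,\lambda_r),\quad\lambda_j=j^m,\qquad T'E=(j^i)_{0\le i<m,\ 1\le j\le r}.
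\]
The rows of the matrices $T'E\Phi^k$ are $(j^{mk+i})_j$, with distinct exponents. By Descartes' rule of signs, every square submatrix of their stack is nonsingular.

(i) Take $t=\nu-1-d\ge0$. Since $d\rho<m_1\nu$, we have $m_1(t+1)>dp$. Counting as in \eqref{count}, $M_{0,t}$ has more than $m_2(t+d)$ rows. It also has $n>m_2(t+d)$ columns. A minor of order $m_2(t+d)+1$ is nonzero at the test pair of size $n$, and we include it as a factor of $\pi$.

(ii) Write $d=d^*$, so that $d\le\nu$. Suppose first that $d=\nu$. The test pair shows that the rows of $(b;c)\Phi^j$, $1\le j\le d$, span $\R^n$ outside the zero set of a nonzero polynomial. Solve $a+\sum_jW_j'(b;c)\Phi^j=0$ by Cramer's rule and take $H_j=[W_j\ 0]$. For a bounded solution of \eqref{srule},
\[
\sum_ke_k'E\Phi^k=\sum_k\alpha_k'\Big(a+\sum_jW_j'(b;c)\Phi^j\Big)\Phi^k=0 .
\]

Now let $d<\nu$, which implies $p\ge1$. Put $q=dp$ and $L=\lfloor q/m_1\rfloor$. Then $L+d=\lfloor d\rho/m_1\rfloor\ge\nu$, so $L\ge1$. Number the scalar entries of $(\alpha_k)_{k\in\mathbb Z}$ consecutively as $\alpha^{(\sigma)}$, with $\alpha_k$ occupying the indices $km_1,\dots,km_1+m_1-1$.

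A \emph{pattern} consists of $m_1$ sequences $\omega^i=(\alpha_k;\beta_k;\gamma_k)_k$, $0\le i<m_1$, with the following properties, where $\tau_i=\lfloor(i+q)/m_1\rfloor\ge L$:
\begin{itemize}
\item $\alpha^{(i)}=1$, and $\alpha^{(\sigma)}=0$ unless $i\le\sigma\le i+q$;
\item $\beta_k=0$ unless $1\le k\le\tau_i$, and $\gamma_k=0$ unless $1\le k\le\tau_i+d$.
\end{itemize}
Patterns form an affine space. For $\sigma=sm_1+i$ with $s\in\mathbb Z$, let $\omega^\sigma$ be $\omega^i$ delayed by $s$ steps. Define matrices $S$ and $Y$ with columns indexed by $-q\le\sigma<dm_1$. Their columns are, respectively, the vectors
\begin{equation}\label{cols}
(\alpha_0;\beta_0;\dots;\alpha_{d-1};\beta_{d-1})\qquad\text{and}\qquad(\beta_d;\gamma_d)
\end{equation}
of $\omega^\sigma$. The matrix $S$ is square, of order $d\rho$. We seek a pattern with $\det S\ne0$ and
\begin{equation}\label{interp}
\sum_k(\omega^i_k)'T'E\Phi^k=0,\qquad 0\le i<m_1 .
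\end{equation}

\emph{Step 1: such a pattern gives the gains.} Put
\begin{equation}\label{gain}
[H_d\ \cdots\ H_1]=YS^{-1}.
\end{equation}
For $\sigma<-q$ and for $\sigma\ge dm_1$, both vectors in \eqref{cols} vanish. Hence every $\omega^\sigma$ satisfies $(\beta_k;\gamma_k)=\sum_{j=1}^dH_j(\alpha_{k-j};\beta_{k-j})$ at $k=d$, and by shifting, at every $k$.

A solution of \eqref{srule} is determined by its $\alpha$-component, and the $\alpha$-components of the $\omega^\sigma$ are unit triangular. So each solution is a locally finite sum $\sum_{\sigma\ge0}y_\sigma\omega^\sigma$. Put $y_\sigma=0$ for $\sigma<0$. Then
\[
S\,(y_{\sigma+km_1})_{-q\le\sigma<dm_1}=(\alpha_k;\beta_k;\dots;\alpha_{k+d-1};\beta_{k+d-1}),\qquad k\ge0 .
\]
Thus $y$ is bounded if the solution is. Since $\Phi$ is stable, we may interchange the sums over $k$ and $\sigma$, and \eqref{interp} gives $\sum_ke_k'E\Phi^k=0$.

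\emph{Step 2: $\det S$ is not identically zero on patterns.} Let $\Delta=\diag(1,\dots,q)$, let $\mathbf 1\in\R^q$ be the vector of ones, and put $g_\sigma=\Delta^{p\sigma}\mathbf 1$. Any $q$ consecutive $g_\sigma$ form a Vandermonde basis. We can therefore choose the $\alpha$-component of $\omega^i$ with $\sum_\sigma\alpha^{(\sigma)}g_\sigma=0$. Set $\gamma=0$ and define the entries of $\beta_k$ by
\begin{equation}\label{beta}
\zeta_k=\sum_{\sigma<km_1}\alpha^{(\sigma)}g_\sigma,\qquad(\beta_k)_j=\mathbf 1'\Delta^{-m_1(kp+j)}\zeta_k,\quad 0\le j<p .
\end{equation}
Here $\zeta_k=0$ unless $1\le k\le\tau_i$, so this is a pattern. The map $\alpha\mapsto\beta$ commutes with delay. Hence \eqref{beta} holds for all finite combinations of the $\omega^\sigma$.

Suppose that a combination with $-q\le\sigma<dm_1$ has $(\alpha_k;\beta_k)=0$ for $0\le k<d$. Then $\zeta_k=\zeta_0$ for these $k$, and $\mathbf 1'\Delta^{-m_1l}\zeta_0=0$ for $0\le l<q$. This Vandermonde system gives $\zeta_0=0$, and so $\alpha^{(-q)}=\dots=\alpha^{(-1)}=0$. By triangularity the combination is trivial. Thus $\det S\ne0$.

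\emph{Step 3: a nondegenerate solution of \eqref{interp}.} Take the test pair of size $r=m_2(L+d)\ge n$. For each $i$, use as unknowns the $q$ free entries of $\alpha$ and the entries of $\beta_{1:L}$ and $\gamma_{1:L+d}$, and set the other free entries to zero. There are $q+pL+h(L+d)=r$ unknowns, so \eqref{interp} has a unique solution.

Put $\Omega(z)=\sum_kz^k[\omega^0_k\ \cdots\ \omega^{m_1-1}_k]$ and let $E_j$ be column $j$ of $T'E$. Then \eqref{interp} reads $\Omega(\lambda_j)'E_j=0$ for all $j$. We claim that each $\Omega(\lambda_j)$ has full column rank.

Suppose that $\Omega(\lambda_j)y=0$ with $y\ne0$. Since $\Omega(0)$ is injective, $\psi(z)=\Omega(z)y/(z-\lambda_j)$ is a nonzero polynomial vector. Division lowers the degree of each nonzero entry by one and preserves its order at $z=0$. So the coefficients of $\psi$ are supported on $\alpha^{(0)},\dots,\alpha^{(q-1)}$, $\beta_{1:L-1}$ and $\gamma_{1:L+d-1}$. These are $r-m_2\le r-1$ positions. But $\psi(\lambda_l)'E_l=0$ for the $r-1$ indices $l\ne j$. This contradicts the nonsingularity of all square submatrices, and proves the claim.

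\emph{Step 4: both conditions together.} Keep only the first $n$ coordinates of the test pair. For each $i$, the linear system \eqref{interp} for the free entries of $\omega^i$ has rank $n$. By Step 2, an arbitrarily small perturbation of the pattern from Step 3 has $\det S\ne0$. Replace each $E_j$ by its orthogonal projection onto the kernel of the perturbed $\Omega(\lambda_j)'$. By the claim, this changes $E$ arbitrarily little. We obtain a pair $(E,\Phi)$ at which the systems \eqref{interp} have rank $n$ and a solution with $\det S\ne0$.

For each $i$, choose $n$ unknowns whose coefficient matrix is invertible at this pair, and freeze the others at their present values. Cramer's rule gives a solution of \eqref{interp} that is rational in the entries of $(E,\Phi)$. On this solution $\det S$ is a nonzero rational function. Include its numerator and the Cramer denominators as factors of $\pi$.
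\end{proof}

Since $e^l_k$ is linear in $(\beta_k;\gamma_k)$ and $(\alpha_j;\beta_j)$ is linear in $x_{j+1}-\Phi x_j$, the rule \eqref{srule} is a strategy of the form
\begin{equation}\label{final}
u^l_k=F^lx_k+\sum_{j=1}^{\min(k,d^*)}\bar G_j\,(x_{k-j+1}-\Phi x_{k-j}).
\end{equation}
Explicitly, $\bar G_j=T^lH_j[B_1\ BT_b]^\dagger$, where $T^l$ is the lower right $m_2\times m_2$ block of $T$ and $\dagger$ denotes a left inverse.

\begin{theorem}\label{t3}
Under Assumptions \ref{a1} and \ref{a2}, $V_{d^*}(N)\to V^*$ as $N\to\infty$. Moreover, fix $B_1,B_2$. For all $(A,Q,\bar Q,R,\bar R)$ that satisfy these assumptions, except for a set of Lebesgue measure zero, the following hold.

\textup{(i)} For $N=\infty$ and every $x_0$, the unique best response to \eqref{final} produces the team play, and $J^l=x_0'\bar Px_0$. Hence \eqref{final} is optimal among all closed-loop strategies, linear or nonlinear, with any memory.

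\textup{(ii)} There are $\delta>0$ and $N_0<\infty$ such that $V_d(N)\ge V^*+\delta$ for all $d<d^*$ and $N_0\le N\le\infty$.
\end{theorem}

\begin{proof}
Let $\nu\le N<\infty$. Consider the play that uses the gain $F$ for $k\le N-\nu$ and the gains of $U^\circ$ in the last $\nu$ stages. It is nonsingular, and its gradient vanishes in those stages. Perturb the matrices $v_k$ of those stages so that their rows span $\R^n$. Then \eqref{adm} holds with memory $N$ and $\ell=b$. By Lemma \ref{l2}(iii) and Theorem \ref{t2}, the play belongs to $\overline{\cO_{d^*}}$.

Its cost to the leader is $x_0'\bar Px_0+x_K'(\Pi-\bar P)x_K$, where $K=N-\nu+1$, $x_K=\Phi^Kx_0$, and the cost matrix $\Pi$ of the last $\nu$ stages does not depend on $N$. Thus $\limsup V_{d^*}(N)\le V^*$. On the other hand, $V_{d^*}(N)$ is at least the finite-horizon LQR minimum of $\mathbb EJ^l$ over both inputs, which tends to $V^*$. This proves the first assertion.

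Next we show that $\pi(E,\Phi)\ne0$ for almost every game. Every game under consideration is the image of its data $(\Phi,P,\bar P,R,\bar R)$ under the map
\[
A=\Phi-BF,\qquad Q=P-\Phi'P\Phi-F'RF,\qquad \bar Q=\bar P-\Phi'\bar P\Phi-F'\bar RF,
\]
where $F=-\bar R^{-1}B'\bar P\Phi$ and $R,\bar R$ are unchanged. Let $\Phi$ range over all matrices and $P,\bar P$ over all symmetric matrices. The map is smooth between spaces of equal dimension, so it sends null sets to null sets. In these variables,
\[
E=(B'P-DB'\bar P)\Phi,\qquad D=\diag(D_1,D_2),\quad D_i=R_i\bar R_i^{-1}.
\]
It therefore suffices to show that the rational function $\pi(E,\Phi)$ of the data is not identically zero.

Suppose that it is. For positive diagonal $\Lambda$ and invertible $Z$, we have $Z\Lambda Z^{-1}=(Z\Lambda Z')(ZZ')^{-1}$. So the possible $D_i$ include the open set of matrices with distinct positive eigenvalues. It follows that $\pi((B'P-DB'\bar P)\Phi,\Phi)=0$ for all $D_1,D_2$, all symmetric $P,\bar P$ and all $\Phi$.

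Consider the differential of $(P,\bar P,D_1,D_2)\mapsto B'P-DB'\bar P$ at $\bar P=I$, $D_1=I$, $D_2=0$. Let $(Y_1;Y_2)$ be orthogonal to its range in the trace inner product. Varying $P$ and $\bar P$ shows that $B_1Y_1+B_2Y_2$ and $B_1Y_1$ are skew-symmetric. Varying $D_i$ gives $Y_iB_i=0$. Thus each $B_iY_i$ is skew-symmetric with square zero, so it vanishes, and $Y_i=0$ because $B_i$ is injective. The differential is onto. Hence $\pi(M\Phi,\Phi)=0$ for all $\Phi$ and all $M$ in an open set, which contradicts $\pi\ne0$.

From now on, assume that $\pi(E,\Phi)\ne0$.

(i) A response to \eqref{final} with finite cost has square-summable states and inputs, so $e$ is bounded. Apply \eqref{id} to the team play with terminal weight $P$, and let the horizon tend to infinity. By Lemma \ref{l5}(ii) the linear term vanishes in the limit, so $J^f=x_0'Px_0+\tilde J$. The unique minimizer is $\tilde u=0$. The leader then pays $x_0'\bar Px_0$, and no pair of inputs gives her less.

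(ii) If the assertion fails, then for some $d<d^*$ there are induced plays on horizons $N_i\to\infty$, $N_i\le\infty$, with $\limsup\mathbb EJ^l\le V^*$. Extend them by zero as in Lemma \ref{l4}. The leader's expected running cost is the square of a Hilbert norm on sequences $(X_k,U_k)$, equivalent to the $\ell^2$ norm. A subsequence converges weakly. Its limit satisfies the state equation with $X_0=I$ and costs at most $V^*$, so it is the team play. The norms then converge as well, and the convergence is strong. Lemma \ref{l4} contradicts Lemma \ref{l5}(i).
\end{proof}

\begin{remark}
The loss in Theorem \ref{t3}(ii) cannot be removed by time-varying or arbitrarily large gains. For the games covered by parts (i) and (ii), one-step memory reaches $V^*$ if and only if $n\le m_2\lfloor\rho/m_1\rfloor$. This includes the scalar case and, more generally, the case $n=m_2$.
\end{remark}

\section{Simulation}

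The three examples below can be checked by hand.

\emph{A game that needs two steps.} Let $N=\infty$, $B_1=(1,0,0,0)'$, $B_2=(0,0,1,0)'$, $R=\bar R=4I$, $\bar Q=\diag(3,2,3,2)$ and
\[
A=\begin{pmatrix}0&1&0&0\\0&0&\frac12&0\\0&0&0&1\\ \frac12&0&0&0\end{pmatrix},\qquad
Q=\begin{pmatrix}6&0&0&-1\\0&5&0&0\\0&0&6&4\\-1&0&4&5\end{pmatrix}.
\]
Here $T=I$ and $d^*=2$. Writing $x^{(i)}$ for the entries of $x$, equations \eqref{are} and \eqref{stat} give
\begin{gather*}
\bar P=4I,\qquad Fx=-\tfrac12(x^{(2)},x^{(4)})',\qquad \Phi x=\tfrac12(x^{(2)},x^{(3)},x^{(4)},x^{(1)})',\\
x'Px=8|x|^2+8x^{(3)}x^{(4)},\qquad a=(0,2,0,0),\qquad b=(2,0,0,2).
\end{gather*}
Since $a+2a\Phi-4b\Phi^2=0$, the pattern with $\alpha_{0:2}=(1;2;0)$ and $\beta_{0:2}=(0;0;-4)$ solves \eqref{interp}. Its matrix $S$ is invertible, and \eqref{gain} gives $\beta_k=-2\beta_{k-1}-4\alpha_{k-2}$. The optimal strategy is
\[
u^l_k=-\tfrac12x^{(4)}_k-2\big(x^{(3)}_k-\tfrac12x^{(4)}_{k-1}\big)-4\big(x^{(1)}_{k-1}-\tfrac12x^{(2)}_{k-2}\big),
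\]
where a bracket is omitted if it contains a negative time. The leader pays $4|x_0|^2$.

The rows $a$, $a\Phi=(0,0,1,0)$ and $b\Phi=(1,1,0,0)$ are independent. So \eqref{rankinf} fails for $d=t=1$, and the proof of Theorem \ref{t3}(ii) gives $V_1(\infty)>V_2(\infty)=4\tr\Sigma$.

\emph{The relative loss is unbounded.} Keep $B$, replace $A$ by the matrix $\Phi$ above, and take $Q=\frac34I$, $R=\bar R=I$ and $\bar Q=\varepsilon I$. For the gain $F=0$, \eqref{stat} gives $P=I$, $a=(0,\frac12,0,0)$ and $b=(0,0,0,\frac12)$. Since $a=4b\Phi^2$, the rule $\beta_k=-4\alpha_{k-2}$ induces zero inputs. Hence $V_2(\infty)\le\frac43\varepsilon\tr\Sigma$.

The rows $a,a\Phi,b\Phi$ are again independent. Because $A$ is stable, Lemma \ref{l4} shows that the plays induced with one-step memory stay a positive $\ell^2$ distance from zero. This distance does not depend on $\varepsilon$. Therefore $V_1(\infty)/V_2(\infty)\to\infty$ as $\varepsilon\to0$.

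\emph{The scalar example of \cite{LXZ}.} Let $A=3$, $B_1=B_2=1$, $Q=2$, $R=\diag(1,10)$, $\bar Q=1$, $\bar R=\diag(1,2)$, $N=5$ and $x_0=5$, with both terminal weights equal to $2$. For $d=1$, condition \eqref{rank} reduces to $a_5=0$, that is, $u^f_5=-2x_6$. Regular plays are dense in this affine space. So \eqref{value} is the team problem with a last-stage constraint, as in \cite{BS}. It is solved by
\[
\bar P_5=\tfrac{11}2,\qquad \bar P_k=1+\frac{9\bar P_{k+1}}{1+\frac32\bar P_{k+1}},\quad 0\le k\le4 .
\]
This gives $V_1(5)=25\bar P_0\approx160.9225$, slightly below the value $160.9312$ reported as optimal in \cite{LXZ}.

\section{Conclusion}

For deterministic LQ leader-follower games with a nonsingular system matrix and input matrices of full column rank, we described the plays inducible by linear strategies of each memory length, up to closure, by rank inequalities. These show that the exact memory length is $d^*_N$ on horizon $N$, and hence $d^*$ once $N\ge\nu$. For almost every stabilizable infinite-horizon game with positive definite state weights, the strategy \eqref{final} is a closed-loop Stackelberg strategy, and no linear strategy with shorter memory approaches its cost. Singular system matrices and noisy dynamics are not covered, and we give no algorithm for the nonconvex problem \eqref{value} in general.

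\end{document}
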